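# The Price of a Confidence Threshold in Conformal Object Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal object detectors calibrate a threshold on a ranked list of boxes, and then add a margin. This is known to be valid. We ask whether it can be optimal. We count detections by maximum one-to-one matching within a tolerance $r$, in any finite metric space of boxes, with a bounded number of arbitrarily dependent objects per image.

For every data distribution, we construct from that distribution and $r$ a single randomized ranked detector that competes with all detectors having at most $M$ boxes. For each competitor, some threshold gives no more expected false positives and no more expected misses at tolerance $O(r\log^{5/2}M)$ than the competitor has at tolerance $r$. Some distributions force an inflation of order $\log M$. If a constant factor in the errors is acceptable, the critical inflation is exactly $2$: doubling the tolerance gives a factor $5$, and any smaller inflation can cost a factor linear in $M$. After conformal calibration, the detector is valid for i.i.d. data under any model error. It satisfies an oracle inequality when the model used to build it is accurate.

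## I. Introduction

An object detector returns boxes with confidence scores, and its user keeps those above a threshold. Sequential Conformal Risk Control (SeqCRC), due to Andéol, Mossina, Mazoyer and Gerchinovitz [1], calibrates this threshold together with a margin and obtains a finite-sample guarantee on recall. Its authors observe a trade-off between the number and the size of the boxes. They also find that the results depend strongly on the matching, and that false positives are limited only empirically.

These observations leave open whether the architecture is itself a source of loss. A threshold can only move along nested lists, whereas the best high-precision list need not be contained in the best high-recall list. In classification there is no such conflict, since thresholding the true probabilities is optimal at every level [2]. In detection, boxes compete for objects, and adding one box can change the matching across the image.

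We quantify this loss by the extra margin needed to remove it. In the setting of Section II, our contributions are the following.

1. In Section III-A, we show that for each distribution, one randomized ranking dominates all detectors with at most $M$ boxes, once the tolerance is multiplied by $O(\log^{5/2}M)$. There is no loss in precision or recall.
2. In Section III-B, we show that a factor $\Omega(\log M)$ can be necessary. The example is a single row of equally spaced objects.
3. In Section III-C, we show that $2$ is the exact inflation at which a ranking can always come within a constant factor of both optimal error counts.
4. In Section IV, we derive a conformal procedure with distribution-free validity and, under an accurate model, an oracle inequality.

The paper is theoretical. The proofs of the three theorems are in the appendix.

### A. Related Works

*Conformal prediction for detection.* Earlier methods calibrate the outputs of a given detector [1], [3], [4]. Conformal Risk Control (CRC) [5] has also been extended to several thresholds [6] and to non-monotone losses [7], [8]. These works select a member of a given family of predictions. We compare the best nested family with all detectors. To our knowledge, no previous result gives exact domination for that comparison under one-to-one matching.

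*Optimality of rankings.* Ranking by probability is optimal when each item has its own probability of being correct, unaffected by the other selected items [2], [9]. Gilg et al. [10] apply this reasoning to detection. Matching removes that additivity. The expected matching size is submodular, so greedy selection attains a fraction $1-1/e$ of the optimal recall [11]. This gives no relative bound on the errors when recall is close to one.

*Facility location.* If one box may serve any number of objects, the greedy algorithm of Charikar et al. [12], which resembles non-maximum suppression, gives an exactly dominating ranking with inflation $3$. Theorem 2 shows that no constant works for one-to-one matching. Cygan and Kociumaka [13] obtain constant inflation with capacities and outliers, for one fixed set of clients and one budget. We borrow their idea of a separated skeleton, but must handle a random scene and all budgets at once.

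*Discrepancy.* Our lower bound uses Schmidt's theorem [14]. Our rounding uses Banaszczyk's signed series theorem [15] in the manner of Nikolov [16], with the binary rounding scheme of [17]. The main new ingredient is the sorting lemma (Lemma 1).

## II. Setting: Detection with One-to-One Matching

### A. Problem Setup

**Objects and matching.** Objects and predicted boxes belong to a finite metric space $(V,d)$. The main example consists of boxes with pixel coordinates under the $\ell_\infty$ distance, with a large constant added when the classes differ.

A *list* is a finite multiset in $V$. The data are an image $X$ and a ground-truth list $Y$ with $|Y|\le N$. None of our constants depends on $N$ or $V$.

Let $\nu_r(y,S)$ be the size of a maximum matching between $y$ and $S$ that uses only pairs at distance at most $r$. In the main example, a matched object lies inside its box enlarged by the additive margin $r$, as required in [1].

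**Detectors and errors.** A *detector* $T$ is a measurable map from the image and an independent random seed to lists. We also write $T$ for its output. Given a weight $w(y)\ge0$, set
$$
\mathrm{Size}(T)=\mathbb E|T|,\qquad 
\mathrm{Risk}_r(T)=\mathbb E\big[w(Y)\big(|Y|-\nu_r(Y,T)\big)\big].
$$
The choice $w(y)=1/\max(1,|y|)$ gives the image-level miss rate. A constant $w$ gives the object-level one. The expected numbers of misses and false positives are
$$
\mathrm{FN}_r(T)=\mathbb E\big[|Y|-\nu_r(Y,T)\big],\qquad
\mathrm{FP}_r(T)=\mathbb E\big[|T|-\nu_r(Y,T)\big].
$$
At every tolerance, they satisfy
$$
\mathrm{FP}_r(T)-\mathrm{FN}_r(T)=\mathrm{Size}(T)-\mathbb E|Y|. \tag{1}
$$

### B. Adding a Confidence Threshold

A *ranked detector* $\Gamma$ also gives each box a score in $[0,1]$. For $\lambda\in[0,1]$, the detector $\Gamma_\lambda$ keeps the boxes with score at least $1-\lambda$. The same $\lambda$ is used on all images.

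We evaluate $\Gamma_\lambda$ at a tolerance $R$ and its competitors at tolerance $r$. We call $R/r$ the *inflation*.

## III. Optimality of Confidence Thresholding

### A. One Ranking for All Operating Points

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $(V,d)$, a law of $(X,Y)$, a weight $w$, a tolerance $r>0$ and an integer $M\ge2$. Let $R=Cr(\log M)^{5/2}$.*

*There exists a randomized ranked detector $\Gamma$ with at most $M$ boxes such that, for every detector $T$ with at most $M$ boxes, the threshold $\lambda=\mathrm{Size}(T)/M$ satisfies*
$$
\mathrm{Size}(\Gamma_\lambda)\le \mathrm{Size}(T),\qquad
\mathrm{Risk}_R(\Gamma_\lambda)\le\mathrm{Risk}_r(T).
$$
*For $w\equiv1$, it follows from (1) that*
$$
\mathrm{FP}_R(\Gamma_\lambda)\le\mathrm{FP}_r(T),\qquad
\mathrm{FN}_R(\Gamma_\lambda)\le\mathrm{FN}_r(T). \tag{2}
$$

*Proof.* See Appendix A. ∎

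Each competitor may be designed for one operating point, with full knowledge of the distribution. Thus a single precision–recall curve at tolerance $R$ dominates the envelope of all such detectors at tolerance $r$.

### B. A Logarithmic Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $M$, there are a tolerance $r$ and a law with at most $M$ objects, given by boxes under the $\ell_\infty$ distance, with the following property. Suppose that a ranked detector has a threshold satisfying (2) for each detector $T$ with at most $M$ boxes. Then*
$$
R\ge cr\log M.
$$
*The ranked detector may be randomized and may use any number of arbitrary boxes.*

*Proof.* See Appendix D. ∎

The example resembles a shelf holding an unknown number of equally spaced books. Each optimal list is an even grid. Every relevant prefix of a dominating ranking must be close to such a grid, and Schmidt's theorem limits how close all the prefixes can be.

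### C. The Critical Inflation for Approximate Optimality

**Theorem 3.**

*(a) For every $(V,d)$, every law and every $r>0$, there is a randomized ranked detector $\Gamma$ with the following property. For every detector $T$, some $\lambda$ satisfies*
$$
\mathrm{FP}_{2r}(\Gamma_\lambda)\le5\,\mathrm{FP}_r(T),\qquad
\mathrm{FN}_{2r}(\Gamma_\lambda)\le5\,\mathrm{FN}_r(T).
$$
*No bound is imposed here on the number of boxes of $T$ or $\Gamma$.*

*(b) For every $M\ge2$, there are a tolerance $r$ and a law with at most $M$ objects, given by boxes under the $\ell_\infty$ distance, for which the following holds. If the conclusion of (a) is true with a tolerance $R<2r$ and a factor $\kappa$ in place of $5$, then $\kappa\ge(M-1)/4$.*

*Proof.* See Appendix E. ∎

In particular, at equal tolerance, even a perfect knowledge of the distribution does not make thresholding approximately optimal in both errors.

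**On the matching criterion.** We use a symmetric distance and a common tolerance for all boxes. Under the one-sided inclusion criterion of [1] alone, a competitor could localize every object with image-sized boxes. Our results do not cover competitors that choose a separate tolerance for each box.

**On the role of the distribution.** Theorems 1 and 3(a) are existence results, and their detectors depend on the law and on $r$. They describe what the thresholding architecture can achieve. They make no claim about the scores of a particular trained network.

## IV. Conformal Calibration

### A. Background: Conformal Risk Control

Assume that $w(y)|y|\le1$. Add a fallback value $\lambda=\infty$, at which the detector returns $N$ copies of every element of $V$. Let the $n$ calibration pairs and the test pair be i.i.d., with independent seeds. Define
$$
L_i(\lambda)=w(Y_i)\big(|Y_i|-\nu_R(Y_i,\Gamma_\lambda(X_i))\big).
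$$
These losses lie in $[0,1]$, are non-increasing and right-continuous, and vanish at $\infty$. Because the matching is maximum, the monotonization step of [1] is not needed. For $\alpha\ge1/(n+1)$, let
$$
\hat\lambda=\min\Big\{\lambda\in[0,1]\cup\{\infty\}:\ 1+\sum_{i=1}^nL_i(\lambda)\le(n+1)\alpha\Big\}.
$$
Under these conditions, [5, Theorem 1] gives $\mathbb E L_{\rm test}(\hat\lambda)\le\alpha$ for every fixed ranked detector.

### B. An Oracle Inequality

**Corollary 1.** *Let the data have law $P$. Build $\Gamma$ by applying Theorem 1 to a fixed model $Q$, and calibrate it as above. Then $\mathbb E L_{\rm test}(\hat\lambda)\le\alpha$, whatever $Q$ is.*

*Suppose moreover that $Q$ has the same image marginal as $P$ and is within total variation distance $\eta$ of $P$. With probability at least $1-\delta$ over the calibration data,*
$$
\mathrm{Size}(\Gamma_{\hat\lambda})\le\mathrm{Size}(T)
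$$
*holds simultaneously for all detectors $T$ with at most $M$ boxes and*
$$
\mathrm{Risk}_r(T)\le\alpha-\varepsilon_n-2\eta,\qquad 
\varepsilon_n=\frac1n+\sqrt{\frac{\log(1/\delta)}{2n}}.
$$
*If $\eta=0$ and $w$ is a positive constant, then also $\mathrm{FP}_R(\Gamma_{\hat\lambda})\le\mathrm{FP}_r(T)$. These quantities are evaluated under $P$, with $\hat\lambda$ held fixed.*

*Proof.* Validity was noted above. Sizes agree under $P$ and $Q$, and risks differ by at most $\eta$. By Theorem 1, each such $T$ therefore has a threshold $\lambda_T$ with no larger size and with risk at most $\alpha-\varepsilon_n$.

Let $\lambda_0$ be the least threshold whose risk is at most $\alpha-\varepsilon_n$. By Hoeffding's inequality, its empirical risk is at most $\alpha-1/n$ with probability at least $1-\delta$. On this event, $\hat\lambda\le\lambda_0\le\lambda_T$. Size and false positives are both non-decreasing in $\lambda$, which together with (1) gives the claims. ∎

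## V. Conclusion & Future Works

Under one-to-one matching, a single confidence ranking can be far from optimal at its competitors' tolerance. For a ranking built from the true distribution, doubling the margin reduces the loss to a constant factor. A polylogarithmic inflation removes it against all detectors with at most $M$ boxes, and no constant inflation does so for all distributions.

We have not determined the exact worst-case order, which lies between $\log M$ and $\log^{5/2}M$. Our proof gives $O(\log M)$ for boxes with fractional capacities, and the remaining factor comes from rounding. The constant $C$ is large, and we claim no efficient algorithm. Learning a near-optimal ranking from data is a natural next step.

## Appendix: Proofs

We view lists as integer-valued measures on $V$, and also use general measures $\mu\in\mathbb R_+^V$, with total mass $|\mu|$. Let $B(v,t)$ be the closed ball, and set $D_tu(v)=\max_{B(v,t)}u$.

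Extend $\nu_t(\mu,\mu')$ to be the largest mass of a partial transport between $\mu$ and $\mu'$ over distances at most $t$. This function is continuous and jointly concave, and agrees with the matching number on lists. Write $\mu\preceq_t\mu'$ if $\nu_t(\mu,\mu')=|\mu|$. Write $\mu\approx_t\mu'$ if, in addition, $|\mu|=|\mu'|$.

Max-flow min-cut duality and the gluing of transports give, respectively,
$$
|\mu|-\nu_t(\mu,\mu')=\max_{u\in[0,1]^V}\ \langle\mu,u\rangle-\langle\mu',D_tu\rangle, \tag{3}
$$
$$
\nu_{s+t}(\mu,\mu'')\ge\nu_s(\mu,\mu')+\nu_t(\mu',\mu'')-|\mu'|. \tag{4}
$$

### A. Main Theorem

We use two lemmas, proved in Appendices B and C. The first orders any number of optimal solutions, with an inflation that does not depend on their number.

**Lemma 1 (sorting).** *Let $\omega$ range over a finite set, with weights $q_\omega\ge0$ and measures $y_{\omega1}\le\dots\le y_{\omega k}$. Let $c_1\ge\dots\ge c_k>0$ be price functions on $V$. Put $c_j^t(v)=\min_{B(v,t)}c_j$ and*
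$$
J_j^t(\mu)=\sum_\omega q_\omega\big(|y_{\omega j}|-\nu_t(y_{\omega j},\mu)\big)+\langle\mu,c_j^t\rangle .
$$
*For every $\rho>0$, there are measures $\mu_1,\dots,\mu_k$ such that $\mu_i\preceq_{7\rho}\mu_j$ for all $i<j$, and $J_j^{7\rho}(\mu_j)\le\min J_j^\rho$ for all $j$.*

A family of sets is *laminar* if any two of its members are nested or disjoint.

**Lemma 2 (rounding).** *Let $A$ be a linearly ordered set with at most $n$ elements, where $n\ge2$. Let $\mathcal E$ be a laminar family on $A$, and let $\zeta\in\mathbb R_+^A$. There is a random $\hat\zeta\in\mathbb N^A$ with mean $\zeta$ such that, almost surely, for every $E\in\mathcal E$ and every initial segment $I$ of $A$,*
$$
\hat\zeta(E)\in\{\lfloor\zeta(E)\rfloor,\lceil\zeta(E)\rceil\},\qquad
|\hat\zeta(E\cap I)-\zeta(E\cap I)|\le C_1(\log n)^{3/2}.
$$
*Here $C_1$ is an absolute constant.*

*Proof of Theorem 1.* We first treat one image. Fix a finite measure $q$ on ground-truth lists, and put $f_t(\mu)=\sum_yq(y)\nu_t(y,\mu)$.

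For $m\in[0,M]$, let $\Phi(m)$ be the maximum of $\mathbb Ef_r(T)$ over random lists with $|T|\le M$ and $\mathbb E|T|\le m$. The function $\Phi$ is concave and non-decreasing, and $\Phi(0)=0$.

Steps 1–4 construct random lists $S_1\le\dots\le S_M$ such that
$$
|S_M|\le M,\qquad \mathbb E|S_m|\le m,\qquad \mathbb Ef_R(S_m)\ge\Phi(m). \tag{5}
$$
There are finitely many chains with $|S_M|\le M$. By compactness, it suffices to obtain (5) with $\Phi(m)-\varepsilon M$ in place of $\Phi(m)$, for every $\varepsilon>0$.

**Step 1: fractional lists that are nested up to displacement.** Let $s=14r$. We construct measures $\mu_1,\dots,\mu_M$ and sets $W_1\subset\dots\subset W_M$ such that:

- (a) $\mu_l\preceq_s\mu_m$ for $l\le m$;
- (b) $|\mu_m|\le m$ and $f_s(\mu_m)\ge\Phi(m)-\varepsilon M$;
- (c) the support of $\mu_m$ lies within distance $s$ of $W_m$;
- (d) $\mu_m(B(v,s))\ge1$ for all $v\in W_m$, with at most one exception.

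Let $p(v)$ be the $q$-mass of the lists that meet $B(v,r)$. Choose $\theta_1\ge\dots\ge\theta_k>0$ and $\varnothing=\bar W_1\subset\dots\subset\bar W_k$ with
$$
\{p>\theta_j\}\subset\bar W_j\subset\{p\ge\theta_j\},\qquad
|\bar W_{j+1}\setminus\bar W_j|\le1,
$$
and with $\theta_j-\theta_{j+1}\le\varepsilon$ and $\theta_k\le\varepsilon$.

Among lists supported in $\bar W_j$ that maximize $f_r(T)-\theta_j|T|$, let $T_j$ have the largest size. Deleting a box at $v$ lowers $f_r$ by at most $p(v)$. Hence $T_j$ is also a maximizer among all lists.

Every $v\in\bar W_j$ has a box of $T_j$ within distance $2r$. Otherwise no object in $B(v,r)$ could be matched to $T_j$. Adding $v$ would then gain $p(v)\ge\theta_j$, contradicting the choice of $T_j$.

Fix $\Lambda>0$, and apply Lemma 1 with $\rho=2r$ and $c_j=\theta_j+\Lambda\mathbf 1_{V\setminus\bar W_j}$. Use each ground-truth list $y$ at all levels, with weight $q(y)$. For each $v\in V$, also use the sequence $\big(\mathbf 1\{v\in\bar W_j\}\delta_v\big)_j$, with weight $\Lambda$.

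The list $T_j$ incurs none of the terms proportional to $\Lambda$ in $J_j^\rho$. The resulting measures therefore have mass bounded independently of $\Lambda$. Let $\Lambda\to\infty$ along a convergent subsequence. The limits $\bar\mu_j$ satisfy (a), (c) and (d) for the sets $\bar W_j$, with no exception in (d). Moreover, $\bar\mu_1=0$, and for all $m\in[0,M]$,
$$
f_s(\bar\mu_j)-\theta_j|\bar\mu_j|\ \ge\ f_r(T_j)-\theta_j|T_j|\ \ge\ \Phi(m)-\theta_jm. \tag{6}
$$

For $t\in[1,k]$, interpolate by $\bar\mu_t=\mathbb E\bar\mu_{\lfloor t+U\rfloor}$, where $U$ is uniform on $[0,1)$. Averaging transports gives $\bar\mu_t\preceq_s\bar\mu_{t'}$ for $t\le t'$.

Let $t_m$ be the first time at which the mass equals $m$, or $k$ if there is none. Set $\mu_m=\bar\mu_{t_m}$ and $W_m=\bar W_{\lceil t_m\rceil}$. Then (a), (c) and (d) hold.

If the mass never reaches $m$, then (b) follows from (6) with $j=k$. Otherwise, write $t_m=j+\gamma$ with $\gamma\in(0,1]$. Concavity and (6) give
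$$
f_s(\mu_m)\ge\Phi(m)-(\theta_j-\theta_{j+1})(1-\gamma)(m-|\bar\mu_j|)\ge\Phi(m)-\varepsilon M .
$$

**Step 2: exact nesting.** We construct $\sigma_1\le\dots\le\sigma_M$ with $\sigma_m\approx_\Delta\mu_m$, where $\Delta=s\lceil\log_2M\rceil$. The argument is a Mendelsohn–Dulmage exchange [18], applied by bisection.

Start with $\sigma_0=\mu_0=0$ and $\sigma_M=\mu_M$. Suppose that $\sigma_a\le\sigma_b$, with $\sigma_a\approx_t\mu_a$ and $\sigma_b\approx_t\mu_b$. For $m=\lfloor(a+b)/2\rfloor$, property (a) gives
$$
\sigma_a\preceq_{t+s}\mu_m\preceq_{t+s}\sigma_b.
$$
View the first transport as a partial transport between $\sigma_b$ and $\mu_m$. Augment it to a maximum one, which saturates $\mu_m$. Augmenting paths never decrease a marginal. The final marginal on the $\sigma_b$ side is thus a measure $\sigma_m$ with $\sigma_a\le\sigma_m\le\sigma_b$ and $\sigma_m\approx_{t+s}\mu_m$. The recursion has depth at most $\lceil\log_2M\rceil$.

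Properties (b)–(d) now hold for $\sigma_m$, with $\ell=s+\Delta$ in place of $s$. In Steps 3 and 4, we rescale distances so that $\ell=1$.

**Step 3: a growing forest.** Choose $K_1\subset\dots\subset K_M$, where $K_m$ is a maximal subset of $W_m$ with pairwise distances greater than $2$. The support of $\sigma_m$ is within distance $3$ of $K_m$. The unit balls around $K_M$ are disjoint, so (d) gives $|K_M|\le M+1$.

Move the mass of $\sigma_m-\sigma_{m-1}$ at $v$ to the point of $K_M$ within distance $1$, if there is one. Otherwise, move it to a nearest point of $K_m$. Let $\zeta(\kappa,m)$ be the mass arriving at $\kappa$, and let $\tilde\sigma_m=\sum_{l\le m}\zeta(\cdot,l)$. Then:

- $f_4(\tilde\sigma_m)\ge f_1(\sigma_m)$, since mass moves by at most $3$;
- $\tilde\sigma_m(\kappa)\ge1$ for all but at most one $\kappa\in K_m$;
- the support of $\tilde\sigma_m$ is within distance $4$ of $K_m$.

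Build increasing forests $\mathcal F_m$ on $K_m\cup\operatorname{supp}\tilde\sigma_m$. At time $m$, first include all points of $K_m$. Add edges of length at most $16$ between them, without creating cycles, until any two at distance at most $16$ are connected. Then attach each remaining new vertex to a point of $K_m$ within distance $4$.

The vertices of $\mathcal F_m$ outside $K_m$ are leaves attached to $K_m$. Distinct trees of $\mathcal F_m$ are more than $8$ apart.

We order $K_M$ as in Sekanina's theorem [19]. Traverse each tree of $\mathcal F_M$ depth-first. Record vertices of even depth on first entry, and vertices of odd depth on last exit. This order has the following property:

> (∗) In any connected subgraph of $\mathcal F_M$, vertices that are consecutive in the restricted order are joined by at most three edges.

Indeed, the traversal restricts to a depth-first traversal of the subgraph. Every second step goes from odd to even depth, and each such step records one of its endpoints.

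**Step 4: rounding without loss.** Apply Lemma 2 to $\zeta$ on $A=K_M\times\{1,\dots,M\}$, ordered by the first coordinate with ties broken arbitrarily. Let $\mathcal E$ consist of $A$ and the sets $H\times\{1,\dots,m\}$, where $H$ is a tree of $\mathcal F_m$. This family is laminar because the forests increase.

Set $S_m=\sum_{l\le m}\hat\zeta(\cdot,l)$ and $F=C_1(\log(M^2+M))^{3/2}$. The lists are nested, $|S_M|\le M$ and $\mathbb E|S_m|\le m$.

Fix $m$ and a tree $H$ of $\mathcal F_m$. Let $\sigma$ and $S$ be the restrictions of $\tilde\sigma_m$ and $S_m$ to $H$. Their cumulative masses in our order differ by at most $F$. Couple their first $\min(|\sigma|,|S|)$ units of mass monotonically.

If two vertices are coupled, the $\sigma$-mass strictly between them is at most $F$. Hence at most $F+1$ points of $K_m\cap H$ lie between them. Apply (∗) to $K_m\cap H$ together with these two vertices. Their distance is at most $48(F+2)$. Put $R'=4+48(F+2)$.

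For a ground truth $y$, let $y_H$ be its objects within distance $4$ of $H$, and let $\beta=\nu_4(y_H,\sigma)$. By (4) and integrality,
$$
\nu_{R'}(y_H,S)\ge\big\lceil\beta-(|\sigma|-|S|)_+\big\rceil .
$$
Let $g$ be the fractional part of $|\sigma|$. Then $|S|$ equals $\lfloor|\sigma|\rfloor+1$ with probability $g$, and $\lfloor|\sigma|\rfloor$ otherwise. Therefore
$$
\mathbb E\nu_{R'}(y_H,S)\ge g\lceil\beta\rceil+(1-g)\lceil\beta-g\rceil\ge\beta .
$$
The last inequality is clear if the two ceilings agree. If they differ, the middle expression equals $\lceil\beta-g\rceil+g\ge\beta$.

The lists $y_H$ are disjoint, since the trees are more than $8$ apart. Summing over $H$ and $y$ gives $\mathbb Ef_{R'}(S_m)\ge f_4(\tilde\sigma_m)\ge\Phi(m)-\varepsilon M$. In the original units, the tolerance is $\ell R'\le Cr(\log M)^{5/2}$. This proves (5).

**Step 5: scores shared across images.** For each image $x$, apply (5) with $q(y)=w(y)\mathbb P(Y=y\mid X=x)$, and write $\Phi_x$ for the corresponding function. The laws of chains satisfying (5) form a nonempty polytope. Selecting its element of least Euclidean norm is measurable in $x$.

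Let $g_m(x)=\Phi_x(m)-\Phi_x(m-1)$, which is non-increasing in $m$. Let $\Psi$ be the distribution function of $g_I(X)$, where $I$ is independent and uniform on $\{1,\dots,M\}$. Draw an independent $\xi$, uniform on $[0,1]$. With $S_0=0$, give the boxes of $S_m-S_{m-1}$ the score
$$
o_m=(1-\xi)\,\Psi\big(g_m(X)-\big)+\xi\,\Psi\big(g_m(X)\big).
$$
These scores are non-increasing in $m$, and $o_I$ is uniform. Thus $\Gamma_\lambda=S_{m_\lambda}$, where $m_\lambda=\#\{m:o_m\ge1-\lambda\}$ has mean $\lambda M$. In particular, $\mathrm{Size}(\Gamma_\lambda)\le\lambda M$.

Let $\theta$ be a $(1-\lambda)$-quantile of $\Psi$. Almost surely, the retained indices include all those with $g_m>\theta$ and none with $g_m<\theta$. So $m_\lambda$ maximizes $\Phi_X(m)-\theta m$ over $m\in\{0,\dots,M\}$. If $\mathrm{Size}(T)=\lambda M$, it follows that
$$
\mathbb E[w(Y)\nu_R(Y,\Gamma_\lambda)]\ge\mathbb E\Phi_X(m_\lambda)\ge\mathbb E\Phi_X(|T|)\ge\mathbb E[w(Y)\nu_r(Y,T)].
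$$
This is the required inequality between the risks. ∎

### B. The Sorting Lemma

We turn a dual solution of the ordered problem at tolerance $7\rho$ into dual solutions of the separate problems at tolerance $\rho$, without decreasing the total value. We omit the index $\omega$ and write $\mathsf E$ for $\sum_\omega q_\omega$.

**Step 1: duality.** Call a family *ordered* if $\mu_i\preceq_{7\rho}\mu_j$ for all $i<j$. Consider the vectors that dominate $(J_j^{7\rho}(\mu_j))_j$ coordinatewise for some ordered family. They form a convex subset of $\mathbb R_+^k$, which is closed because the prices are positive. By separation, it suffices to prove that, for all $\pi_1,\dots,\pi_k>0$,
$$
\min_{\text{ordered}}\sum_j\pi_jJ_j^{7\rho}(\mu_j)\le\sum_j\pi_j\min J_j^\rho . \tag{7}
$$

For functions $u_j=u_{\omega j}:V\to[0,1]$, define the *excess*
$$
e_j^t(v)=\pi_j\big(\mathsf E D_tu_j(v)-c_j^t(v)\big).
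$$
By (3) and linear programming duality, the left side of (7) equals $\sum_j\pi_j\mathsf E\langle y_j,u_j\rangle$ for some such $u_j$ and some functions $\varphi_{ij}:V\to\mathbb R_+$ satisfying
$$
e_j^{7\rho}(v)+\sum_{i<j}D_{7\rho}\varphi_{ij}(v)\le\sum_{l>j}\varphi_{jl}(v)\qquad\text{for all }j,v. \tag{8}
$$
Here $\varphi_{ij}$ is the multiplier of the constraint $\mu_i\preceq_{7\rho}\mu_j$. Adding a small constant to all prices makes (8) strict and changes the right side of (7) arbitrarily little. We may thus assume that (8) is strict.

We will construct functions $\tilde u_j\le\pi_j$ such that
$$
\sum_j\mathsf E\langle y_j,\tilde u_j\rangle\ge\sum_j\pi_j\mathsf E\langle y_j,u_j\rangle,\qquad
\mathsf E D_\rho(\tilde u_j)_+\le\pi_jc_j^\rho . \tag{9}
$$
Using $(\tilde u_j)_+/\pi_j$ in (3) then gives $\pi_j\min J_j^\rho\ge\mathsf E\langle y_j,\tilde u_j\rangle$, and (7) follows.

We record one comparison. If $B(v,t)\subset B(v',t')$, then $c_j^{t'}(v')\le c_j^t(v)$, and so
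$$
0\le\pi_j\mathsf E\big[D_{t'}u_j(v')-D_tu_j(v)\big]\le e_j^{t'}(v')-e_j^t(v). \tag{10}
$$

**Step 2: routing the excess.** At each $v$, put
$$
a_j=(e_j^{3\rho})_+,\qquad b_j=(-e_j^{3\rho})_+,\qquad Z_j=b_j+\sum_{l>j}\varphi_{jl}.
$$
Let overlines and underlines denote maxima and minima over $B(v,2\rho)$. We claim that
$$
\overline a_j+\sum_{i<j}\overline\varphi_{ij}<\underline Z_j . \tag{11}
$$
Indeed, let $v'\in B(v,2\rho)$ minimize $Z_j$. By (10),
$$
\overline a_j\le\big(e_j^{7\rho}(v')\big)_+\le e_j^{7\rho}(v')+b_j(v').
$$
Also $\overline\varphi_{ij}\le D_{7\rho}\varphi_{ij}(v')$. The strict form of (8) at $v'$ gives (11). In particular, $Z_j>0$.

At each $v$, consider the Markov chain that moves from $j$ to $l>j$ with probability $\varphi_{jl}/Z_j$, and stops with probability $b_j/Z_j$. For $i<j$, set
$$
h_{ij}=\frac{a_i}{Z_j}\,\mathbb P(\text{the chain started at $i$ visits $j$}).
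$$
Then
$$
\sum_{j>i}h_{ij}b_j=a_i,\qquad \sum_{i<j}\overline h_{ij}\le1. \tag{12}
$$
The first identity holds because the chain must stop, and does not stop at $i$ when $a_i>0$.

For the second, define recursively
$$
\beta_j=\Big(\overline a_j+\sum_{i<j}\beta_i\overline\varphi_{ij}\Big)\Big/\underline Z_j.
$$
By (11) and induction, $\beta_j\le1$. Expanding the recursion expresses $\beta_j$ as a sum over increasing paths ending at $j$. Each $h_{ij}$ is the corresponding sum over paths from $i$ to $j$, without overlines or underlines. A termwise comparison gives $\sum_{i<j}\overline h_{ij}\le\beta_j$.

**Step 3: the new dual solution.** At each $v$, let
$$
G_{ij}=\mathsf E\big(D_{3\rho}u_i-D_{3\rho}u_j\big)_+,\qquad \tau_{ij}=h_{ij}b_j/G_{ij},
$$
with $\tau_{ij}=0$ when $h_{ij}b_j=0$. If $h_{ij}b_j>0$, then $a_i,b_j>0$. Since $c_i\ge c_j$, in that case
$$
G_{ij}\ge a_i/\pi_i+b_j/\pi_j. \tag{13}
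$$
By (12) and (13),
$$
\sum_{l>j}\tau_{jl}\le\pi_j,\qquad\sum_{i<j}\overline\tau_{ij}\le\pi_j. \tag{14}
$$
Define, pointwise on $V$,
$$
\tilde u_j=\pi_ju_j+\sum_{i<j}(D_\rho\tau_{ij})(u_i-u_j)_+-\sum_{l>j}(D_\rho\tau_{jl})(u_j-u_l)_+ .
$$
By (14), $\tilde u_j\le\pi_ju_j+\pi_j(1-u_j)=\pi_j$. Each term removed at a level $i$ is added at a level $j>i$, and $y_i\le y_j$. This gives the first inequality of (9).

**Step 4: feasibility.** Fix $v$ and $j$. Put $U_i=D_\rho u_i(v)$ and $\gamma=e_j^\rho(v)$. It remains to show that
$$
\mathsf E D_\rho(\tilde u_j)_+(v)\le\pi_j\mathsf EU_j-\gamma. \tag{15}
$$

*Step 4.a: the case $\gamma>0$.* By (10), $b_j$ vanishes on $B(v,2\rho)$. Hence, on $B(v,\rho)$,
$$
\tilde u_j\le\Big(\pi_j-\sum_{l>j}\tau_{jl}(v)\Big)u_j+\sum_{l>j}\tau_{jl}(v)\min(u_j,u_l).
$$
By (14), the right side is nonnegative and non-decreasing in every $u_i$. Therefore
$$
\mathsf E D_\rho(\tilde u_j)_+(v)\le\pi_j\mathsf EU_j-\sum_{l>j}\tau_{jl}(v)\,\mathsf E(U_j-U_l)_+ .
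$$
If $\tau_{jl}(v)>0$, then (10) and (13), evaluated at $v$, give
$$
\mathsf E(U_j-U_l)_+\ge G_{jl}-\frac{a_j-\gamma}{\pi_j}\ge G_{jl}\,\frac{\gamma}{a_j}.
$$
The subtracted sum is thus at least $(\gamma/a_j)\sum_{l>j}h_{jl}b_l=\gamma$. This proves (15).

*Step 4.b: the case $\gamma\le0$.* On $B(v,\rho)$, we have
$$
\tilde u_j\le\Big(\pi_j-\sum_{i<j}\overline\tau_{ij}\Big)u_j+\sum_{i<j}\overline\tau_{ij}\max(u_i,u_j).
$$
Again the right side is nonnegative and non-decreasing in every $u_i$. Hence
$$
\mathsf E D_\rho(\tilde u_j)_+(v)\le\pi_j\mathsf EU_j+\sum_{i<j}\overline\tau_{ij}\,\mathsf E(U_i-U_j)_+ .
$$
Suppose that $\overline\tau_{ij}>0$ is attained at $v'\in B(v,2\rho)$. By (10), $0<b_j(v')\le|\gamma|$. Using (10) and (13),
$$
\mathsf E(U_i-U_j)_+\le G_{ij}(v')+\frac{|\gamma|-b_j(v')}{\pi_j}\le G_{ij}(v')\,\frac{|\gamma|}{b_j(v')}.
$$
The $i$-th added term is thus at most $\overline h_{ij}|\gamma|$. By (12), the added terms sum to at most $|\gamma|$. This proves (15), and Lemma 1. ∎

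### C. The Rounding Lemma

We use Banaszczyk's theorem [15] in the form given in [16, Lemma 9]. Consider $p$ vectors of Euclidean norm at most $1$, and a symmetric convex body $\mathcal K$ of standard Gaussian measure at least $1-1/(2p)$. Then the vectors can be signed so that all their partial sums lie in $5\mathcal K$.

Add $A$ to $\mathcal E$. Suppose first that $\zeta\in2^{-b}\mathbb N^A$ with $b\ge1$. Call an element $a$ *odd* if $2^b\zeta(a)$ is odd.

Visit the sets of $\mathcal E$ in depth-first postorder. In each set, pair the unpaired odd elements until at most one remains. The pairs formed at $E$ and its subsets are consecutive, and cover all but at most one odd element of $E$.

Let $h=1+\lceil\log_2n\rceil$. Encode each $a$ by the indicator vector $\psi_a$ of the $h$ dyadic intervals that contain its rank. Each initial segment $I$ is a disjoint union of at most $h$ dyadic intervals. Hence $\mathbf 1_I(a)=\langle\psi_a,\phi_I\rangle$ for a vector with $\|\phi_I\|^2\le h$.

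Apply Banaszczyk's theorem to the vectors $(\psi_a-\psi_{a'})/\sqrt{2h}$ of the successive pairs. For $\mathcal K$, take the intersection of a large ball with
$$
\Big\{g:\ |\langle g,\phi_I\rangle|\le\sqrt{2h\log(8n^2)}\ \text{ for all }I\Big\}.
$$
The displayed set has Gaussian measure at least $1-1/(4n)$, by a union bound.

The signs define $\chi$, equal to $+1$ on one element of each pair and $-1$ on the other. Set $\chi=1$ on the unpaired odd element, if there is one, and $\chi=0$ elsewhere. A block of consecutive pairs is a difference of two prefixes, so
$$
|\chi(E\cap I)|\le20h\sqrt{\log(8n^2)}+1.
$$
Moreover, $\chi(E)=0$ if $2^b\zeta(E)$ is even, and $|\chi(E)|=1$ otherwise.

Replace $\zeta$ by $\zeta\pm2^{-b}\chi$, with a fair random sign. The new vector belongs to $2^{1-b}\mathbb N^A$ and has mean $\zeta$. Its mass on each $E$ stays between $\lfloor\zeta(E)\rfloor$ and $\lceil\zeta(E)\rceil$. Repeat until the vector is integral. The errors form a geometric series, which proves the lemma for dyadic $\zeta$.

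For general $\zeta$, take dyadic approximations and a subsequential limit of the resulting laws, which are supported on a common finite set. If $\zeta(E)$ is an integer, the probability that $\hat\zeta(E)\ne\zeta(E)$ tends to zero. All the conclusions therefore pass to the limit. ∎

### D. The Logarithmic Lower Bound

We use the finite form of Schmidt's theorem [14]. There is $c_0>0$ such that any $x_1,\dots,x_k\in[0,1)$ satisfy
$$
\max_{m\le k}\ \sup_{t\in[0,1]}\big|\#\{i\le m:x_i<t\}-mt\big|\ge c_0\log k .
$$

Here and in the proof of Theorem 3(b), the image is constant and the objects are horizontal translates of one box. The *position* of a box is its left coordinate. Boxes at distance at most $R$ have positions within $R$. We take $r=1$; rescaling makes all object coordinates integers.

Let $k=\lfloor M/2\rfloor$. For $k\le j\le2k$, set
$$
y_j=\{ak/j:\ 0\le a<j\}.
$$
Let $Y=y_J$, where $J$ is uniform on $\{k,\dots,2k\}$. For $i\le j$, the injection $ak/i\mapsto\lfloor aj/i\rfloor k/j$ shows that $y_i\preceq_1y_j$.

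Put $h(m)=\mathbb E\min(J,m)$. The detector that always returns $y_j$ has $h(j)$ expected matches. The slope of $h$ decreases strictly at $j$. So there is $\theta_j\in(0,1)$ for which $j$ is the unique maximizer of $h(m)-\theta_jm$.

Let $S_j$ be the thresholded list that satisfies (2) against this detector. Combining the two inequalities of (2), with weights $\theta_j$ and $1-\theta_j$, gives
$$
\mathbb E\big[\nu_R(Y,S_j)-\theta_j|S_j|\big]\ge h(j)-\theta_jj.
$$
On the other hand, every fixed list $S$ satisfies
$$
\mathbb E\nu_R(Y,S)-\theta_j|S|\le h(|S|)-\theta_j|S|\le h(j)-\theta_jj.
$$
Equality throughout requires $|S|=j$ and $\nu_R(y_j,S)=j$. Since $S_j$ is independent of $Y$, we have $S_j\approx_Ry_j$ almost surely.

Fix a seed for which this holds for all $j$. The lists are nested, so their positions are the prefixes of one sequence $x_1,\dots,x_{2k}$. Project this sequence onto $[0,k-\frac12]$, which does not increase its distances to the objects. For $k\le j\le2k$ and $t\in[0,1]$,
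$$
\big|\#\{i\le j:x_i<tk\}-jt\big|\le jR/k+1\le2R+1.
$$
Subtracting the case $j=k$ shows that every prefix of $x_{k+1}/k,\dots,x_{2k}/k$ has discrepancy at most $4R+2$. Hence $4R+2\ge c_0\log k$, which proves Theorem 2. ∎

### E. The Critical Inflation

*Proof of Theorem 3(a).* We apply the doubling method of incremental approximation [20] on both sides of a sampled scene. Draw $Y_0$ from the conditional law of $Y$ given $X$.

For $i\in\mathbb Z$, let $T_i$ minimize $\mathrm{FN}_r$ subject to $\mathrm{FP}_r\le2^i$. Let $T_i'$ minimize $\mathrm{FP}_r$ subject to $\mathrm{FN}_r\le2^i$. These minima exist: no box needs more than $N$ copies, and randomized rules with finitely many actions have a compact set of error pairs. We only need the $T_i$ up to the first index with $2^i\ge N|V|$, where $\mathrm{FN}_r(T_i)=0$.

Use maximum matchings with $Y_0$ at tolerance $r$. Let $A_i$ be the unmatched boxes of $T_i$, and let $B_i$ be the elements of $Y_0$ not matched to $T_i'$. Then $\mathbb E|A_i|\le2^i$ and $\mathbb E|B_i|\le2^i$. Define
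$$
S_i^-=Y_0\setminus\bigcup_{l\le i}B_l,\qquad S_i^+=Y_0+\sum_{l\le i}A_l.
$$
These lists are almost surely finite, and with $Y_0$ they form a chain in a deterministic order. Scoring boxes by their point of entry realizes each list at a fixed threshold.

We have $T_i\preceq_rS_i^+$ and $S_i^-\preceq_rT_i'$. By (4),
$$
\mathrm{FN}_{2r}(S_i^+)\le\mathrm{FN}_r(T_i),\qquad
\mathrm{FP}_{2r}(S_i^-)\le\mathrm{FP}_r(T_i').
$$
The expected sizes of $S_i^\pm$ differ from $\mathbb E|Y|$ by at most $2^{i+1}$.

Let $T$ be a detector, which we may assume has at most $N$ copies of each box. Suppose first that $\mathrm{FN}_r(T)\le\mathrm{FP}_r(T)$, with $\mathrm{FP}_r(T)\in(2^{i-1},2^i]$. Then $\mathrm{FN}_{2r}(S_i^+)\le\mathrm{FN}_r(T)$. By (1),
$$
\mathrm{FP}_{2r}(S_i^+)\le\mathrm{FN}_r(T)+2^{i+1}\le5\,\mathrm{FP}_r(T).
$$
If $\mathrm{FN}_r(T)$ is the larger error, the same argument applies to $S_i^-$ with the roles exchanged. If both errors vanish, then $Y\approx_rT\approx_rY_0$ almost surely, and $Y_0$ makes no error at tolerance $2r$. ∎

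*Proof of Theorem 3(b).* Let $k=M-1$. Let $Y$ be uniform over the scenes
$$
y_i=\{4j+1:0\le j<i\}\cup\{4j-1:i<j\le k\},\qquad 0\le i\le k,
$$
and $y_i'=y_i\cup\{4i+1\}$, for $0\le i<k$.

At tolerance $1$, the list $\{4j+2:0\le j<k\}$ has no false positive and at most one miss. The list $\{4j:0\le j\le k\}$ has no miss and at most one false positive.

By assumption, there are thresholded lists $A$ and $B$ with
$$
\mathrm{FP}_R(A)=\mathrm{FN}_R(B)=0,\qquad \mathrm{FN}_R(A)\le\kappa,\qquad\mathrm{FP}_R(B)\le\kappa.
$$
Almost surely $|A|\le k<|B|$, so nesting gives $A\le B$. By (1), $\mathbb E|B-A|\le2\kappa$.

The scene $y_i$ has no object in $(4i-3,4i+3)$. Since $R<2$ and $A$ has no false positive, its positions avoid $[4i-1,4i+1]$ for all $0\le i\le k$.

The scene $y_i'$ contains $4i+1$ and $4i+3$. Since $B$ has no miss, it has at least two positions in each of the $k$ windows $(4i-1,4i+5)$.

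A position of $A$ belongs to at most one window, and any other position belongs to at most two. Therefore
$$
2k\le|A|+2|B-A|.
$$
This gives $|B-A|\ge k/2$ almost surely, and hence $\kappa\ge k/4$. ∎
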